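# A sharp halving law for force-driven brush tires with Coulomb friction, with application to lateral tracking near the friction limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking controllers for all-wheel steering vehicles prescribe the axle forces and leave the distributed tire deformation free to evolve. This paper asks how long a tire remembers its initial deformation when its force is prescribed and its tread may slide. The tire is a brush model in pure lateral slip with Coulomb friction. The local friction bound is bounded and Lipschitz along the path of each bristle, and otherwise arbitrary. It is proved that the $L^2$ distance between two deformations with the same force history at least halves over every contact length. The factor is independent of the pressure distribution, the road, and the proximity to the friction limit, and it cannot be improved even for uniform pressure. The result is applied to a constant-speed single-track vehicle whose yaw rate, lateral acceleration, and front tire belt velocity are measured. For Lipschitz reference forces with a known positive margin from the friction limit, a third-order controller without any friction model achieves tracking from every initial condition. The residual error is inversely proportional to a sufficiently large constant gain, and vanishes exponentially if the gain grows at a suitable exponential rate.

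## I. Introduction

Automated vehicles must follow prescribed motions even when doing so uses most of the available grip. The required forces arise in the contact patches, where tread elements enter undeformed, adhere to the road, possibly slide, and leave. Brush models describe this process by transport equations with a friction constraint [1]–[3]. The state of a tire is then a function, of which the vehicle feels only the integral.

Romano, Aamo, Åslund, and Frisk [4] recently designed a tracking controller on such a distributed model. They steer both axles so as to impose the two axle forces, and estimate the states with an intelligent tire. They also examine the deformation that remains once the forces are imposed, that is, the zero dynamics, and obtain its asymptotic convergence from the poles of a transfer function. Their theory assumes full adhesion, whereas their simulations show sliding in parts of the contact patches. This raises the following question: *if a sliding tire is made to produce a given force history, does that history determine its deformation, and how quickly?*

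Related works do not settle the matter. The inversion of the tire dynamics in [5] is linear. The controllers in [6], [7] stabilize equilibria of semilinear friction models locally, and [8] develops an adaptive observer for such models. In contact mechanics, Kalker [9] computed transients of elastic cylinders under constant force and observed a rapid approach to steady rolling. Barber et al. [10] studied small harmonic perturbations of steady rolling. The theory of sweeping processes and hysteresis [11], [12] provides existence, comparison, and inversion results, but its usual energy argument shows only that the distance between two solutions does not grow. In a tire, a uniform decay rate is not evident, because the adhesion region may be disconnected, time-varying, and arbitrarily small.

This paper makes three contributions for the Coulomb brush model under Assumption II.1.

1. Every Lipschitz force history with a positive margin from the friction limit is produced by a bounded slip angle (Theorem III.1).
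2. Two deformations with the same force history approach each other in $L^2$ by at least a factor of two per contact length (Theorem III.2). This is the best rate valid for all such histories (Theorem III.3).
3. With the lateral acceleration as an additional measurement and a known friction margin, the tracking problem of [4] is solved globally in the presence of sliding. Tracking is approximate for a large constant gain and asymptotically exact for a growing gain (Theorem IV.1).

The second is the main result. To the author's knowledge, no uniform decay rate was previously available for a force-driven brush model with sliding. The analysis is restricted to pure lateral slip and to friction that does not depend on the sliding velocity. The vehicle retains the constant speed, small-angle kinematics, and ideal steering actuators of [4].

Section II states the model and some basic estimates. Section III treats the force-driven tire, Section IV presents the observer and the controller, and Section V concludes.

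### A. Notation

The norm of $L^2(0,1)$ is $\|\cdot\|$, and $\|\cdot\|_2$ is the Euclidean norm or the induced matrix norm. Moreover, $y^\pm=\max\{\pm y,0\}$, $\operatorname{Lip}$ denotes the Lipschitz constant, and $\operatorname{sat}_\eta$ is the projection onto $[-\eta,\eta]$. The normal cone to $[-g,g]$ at $u$ is $N_g(u)$. It is empty for $|u|>g$, and contains positive numbers only if $u=g$ and negative numbers only if $u=-g$. Primes label solutions and never denote derivatives.

## II. Model description and problem formulation

### A. Model description

The lateral velocity and the yaw rate, collected in $x=[v_y\ r]^{\mathrm T}$, obey

$$
\dot x=A_1x+A_2Y,\qquad 
A_1=\begin{bmatrix}0&-v_x\\0&0\end{bmatrix},\qquad 
A_2=\begin{bmatrix}-1/m&-1/m\\-l_1/I_z&l_2/I_z\end{bmatrix}. \tag{1}
$$

Here $Y=[Y_1\ Y_2]^{\mathrm T}$ contains the axle forces. The speed $v_x$, mass $m$, yaw inertia $I_z$, and axle distances $l_1,l_2$ are positive constants, so $A_2$ is invertible. The steering angles $\delta_i$ determine the slip angles

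$$
\alpha_1=\frac{v_y+l_1r}{v_x}-\delta_1,\qquad \alpha_2=\frac{v_y-l_2r}{v_x}-\delta_2. \tag{2}
$$

Let $2a_i$, $C_i$, and $w_i$ be the contact length, cornering stiffness, and carcass stiffness of axle $i$. Set $\upsilon_i=v_x/(2a_i)$, $c_i=C_i/(2a_i)$, and $\gamma_i=2c_i/w_i$. The bristle deflection $u_i(\xi,t)$, $\xi\in[0,1]$, satisfies

$$
\partial_tu_i+\upsilon_i\partial_\xi u_i\in\dot q_i(t)-N_{g_i(\xi,t)}(u_i),\qquad u_i(0,t)=0, \tag{3a}
$$

$$
Y_i=c_i\int_0^1u_i\,d\xi,\qquad \dot q_i=2v_x\alpha_i-\frac{2}{w_i}\dot Y_i. \tag{3b}
$$

The variable $q_i$ is the lateral displacement, relative to the road, of the belt that carries the bristle roots. Both $q_i$ and $u_i$ are summed over the two tires of the axle. The bound $g_i$ is proportional to the local friction coefficient times the local pressure. Deleting the normal cone and eliminating $\dot Y_i$ gives exactly the linear model of [4].

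**Assumption II.1.** Each $g_i$ is measurable, and there are constants $\bar g>0$ and $\Gamma\ge0$ such that $0\le g_i\le\bar g$ and every map $\xi\mapsto g_i(\xi,\theta+\xi/\upsilon_i)$ is $\Gamma$-Lipschitz.

This allows uniform and parabolic pressures, Lipschitz load variations, and friction coefficients that jump along the road. With $G_i(t)=\int_0^1g_i(\xi,t)\,d\xi$, the friction limit is $|Y_i|\le c_iG_i$. An initial deformation is *admissible* if it is measurable and bounded in modulus by $g_i(\cdot,0)$.

The measured signals are the yaw rate $r$, the lateral acceleration $a_y=-(Y_1+Y_2)/m$, and the front belt velocity $\dot q_1$.

**Remark II.1.** The signal $\dot q_1$ equals the deflection rate of any adhering bristle, which is the intelligent tire measurement of [4]. It is assumed here to be available at all times, also during full sliding. The alternative measurement in [4], the slope at the leading edge, provides it only while that edge adheres.

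**Problem II.1 (Force-driven dynamics).** Determine which force histories a tire can produce, and how fast two deformations producing the same history approach each other.

**Problem II.2 (Tracking with unknown friction).** Design $\delta_1,\delta_2$ from the measured signals so that $x$ tracks a reference $x_{\rm ref}$, without knowing the functions $g_i$.

### B. Well-posedness and basic estimates

Until the end of Section III, a single axle is considered and its index is dropped. Time is rescaled so that $\upsilon=1$, and one time unit thus corresponds to one contact length. The normalized force is $f=\int_0^1u\,d\xi$, and $B=\Gamma+\bar g$.

Each bristle is labeled by its entry time $\theta\ge-1$ and is in contact for $t\in[\theta^+,\theta+1]$. Its deflection is $z(\theta,t)=u(t-\theta,t)$, and its tip position is $p=q-z$. Inclusion (3a) is understood bristle by bristle:

$$
\dot p\in N_g(z)\quad\text{for a.e. }t,\qquad z(\theta,\theta)=0\quad\text{for }\theta>0. \tag{4}
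$$

This says that $p$ is swept by the interval $[q-g,q+g]$. By Moreau's theorem [11], a point swept by an interval with Lipschitz endpoints has a unique absolutely continuous trajectory. The trajectory is a limit of successive projections, and its speed is at most the larger endpoint speed. Hence a locally Lipschitz $q$ and an admissible initial deformation generate a unique measurable $u$, with $|\dot p|\le|\dot q|+\Gamma$. The pair $(q,u)$ is called a *motion*.

If $\psi(\theta,t)$ is measurable, and bounded and uniformly Lipschitz in $t$ on bounded time intervals, Fubini's theorem shows that its integral over the patch is locally Lipschitz, with

$$
\frac{d}{dt}\int_{t-1}^t\psi\,d\theta=\int_{t-1}^t\dot\psi\,d\theta+\psi(t,t)-\psi(t-1,t)\quad\text{a.e.} \tag{5}
$$

For two motions with the same $g$, write

$$
Q=q-q',\qquad P=p-p',\qquad d=z-z'=Q-P,
$$

so that $\|d(t)\|=\|u(\cdot,t)-u'(\cdot,t)\|$. The next lemma adapts the standard comparison and energy estimates for play operators [12].

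**Lemma II.1.** *For every bristle in contact during $[s,t]$,*

$$
\min\Big\{P(s),\min_{[s,t]}Q\Big\}\le P(t)\le\max\Big\{P(s),\max_{[s,t]}Q\Big\}, \tag{6}
$$

*and $P=Q$ at entry. Moreover,*

$$
\|d(t)\|^2\le\|d(s)\|^2+2\int_s^t\dot Q\,(f-f')\,d\tau. \tag{7}
$$

*Proof.* Monotonicity of the normal cone gives

$$
\dot P\,d=\dot P\,(Q-P)\ge0\quad\text{a.e.} \tag{8}
$$

Thus $P$ cannot increase while it is above $Q$, nor decrease while it is below $Q$, which proves (6). Also $\partial_t(d^2)\le2\dot Q\,d$, so (5) with $\psi=d^2$ yields (7). ∎

In particular, for a common initial deformation and $q(0)=q'(0)=0$, the suprema over any interval $[0,T]$ satisfy

$$
\sup|P|\le\sup|Q|,\qquad \sup|f-f'|\le2\sup|Q|. \tag{9}
$$

The following estimate shows that the force responds to the belt as long as the friction limit is not reached.

**Lemma II.2.** *Every motion satisfies, for a.e. $t$,*

$$
\dot f\ge\frac{G-f}{2\bar g}\,\dot q-B\quad\text{if }\dot q\ge0,\qquad 
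\dot f\le\frac{G+f}{2\bar g}\,\dot q+B\quad\text{if }\dot q\le0. \tag{10}
$$

*Proof.* By (5), $\dot f=\int\dot z\,d\theta-u(1,t)$. On $\{z<g\}$ one has $\dot p\le0$, hence $\dot z\ge\dot q$. Almost everywhere on $\{z=g\}$, the derivatives of $z$ and $g$ along the bristle path coincide, hence $\dot z\ge-\Gamma$. Since $G-f=\int(g-z)\,d\theta$, the first set has measure at least $(G-f)/(2\bar g)$. This proves the first inequality, and the second is symmetric. ∎

In rescaled time, with $q(0)=0$, the carcass equation in (3b) becomes

$$
q+\gamma f=S,\qquad S(t)=\gamma f(0)+4a\int_0^t\alpha\,d\tau. \tag{11}
$$

**Proposition II.1.** *For every admissible initial deformation and bounded measurable $\alpha$ on $[0,T]$, exactly one motion satisfies (11). It obeys $\operatorname{Lip}q\le\operatorname{Lip}S+\gamma B$. The map $S\mapsto f$ is causal and Lipschitz in the supremum norm.*

*Proof.* Since $f=q-\int p\,d\theta$, equation (11) is the fixed-point problem

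$$
q=\frac{1}{1+\gamma}\Big(S+\gamma\int_{t-1}^tp\,d\theta\Big).
$$

By (5), the integral has Lipschitz constant at most $\operatorname{Lip}q+B$. The right-hand side therefore preserves the closed set $\{q:q(0)=0,\ \operatorname{Lip}q\le\operatorname{Lip}S+\gamma B\}$. By (9), it is a contraction with factor $\gamma/(1+\gamma)$. The same estimate gives $\sup|Q|\le\sup|S-S'|$, and (9) completes the proof. ∎

## III. Force-driven tire dynamics

This section solves Problem II.1. A Lipschitz function $f$ is called *feasible with margin* $\varepsilon>0$ if $|f(t)|\le G(t)-\varepsilon$ throughout its domain. In that case, set $\kappa=\varepsilon/(2\bar g)$.

### A. Realizable force histories

**Theorem III.1.** *Under Assumption II.1, let $f$ be feasible with margin $\varepsilon$, and let $u_0$ be admissible with $\int_0^1u_0\,d\xi=f(0)$. Then there is a motion starting from $u_0$ with force $f$, and its deformation is unique. Every such motion satisfies*

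$$
\kappa|\dot q|\le|\dot f|+B\quad\text{a.e.}, \tag{12}
$$

*and is generated by the bounded slip angle $\alpha=(\dot q+\gamma\dot f)/(4a)$.*

*Proof.* For $n\ge1$, solve $\dot q_n=n(f-f_n)$ with $q_n(0)=0$, where $f_n$ is the force generated by $q_n$ from $u_0$. Picard iteration applies by (9).

The function $b=\dot q_n$ is locally Lipschitz, with $b(0)=0$. Where $b>0$, one has $f_n<f\le G-\varepsilon$, so (10) gives

$$
\dot b\le n(\operatorname{Lip}f+B-\kappa b).
$$

The symmetric inequality holds where $b<0$. Hence $|\dot q_n|\le(\operatorname{Lip}f+B)/\kappa$, and $f_n\to f$ uniformly.

By the Arzelà–Ascoli theorem, a subsequence of $q_n$ converges locally uniformly to a Lipschitz $q$. By (9), this $q$ generates the force $f$. Uniqueness of the deformation follows from (7), the bound (12) from (10), and the formula for $\alpha$ from (11). ∎

### B. The halving law

The main result rests on a trade-off. If $Q$ varies little during one contact length, the bristles that enter inherit only a small error. If $Q$ varies much, its excursion erases most of the existing error.

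**Theorem III.2 (Halving law).** *Under Assumption II.1, any two motions with the same force on $[t_0,t_0+1]$ satisfy*

$$
\|u(\cdot,t_0+1)-u'(\cdot,t_0+1)\|\le\frac12\,\|u(\cdot,t_0)-u'(\cdot,t_0)\|. \tag{13}
$$

*If the forces agree on $[0,t]$, then $\|d(t)\|\le2^{-\lfloor t\rfloor}\|d(0)\|$. No margin from the friction limit is required.*

*Proof.* By (7), $\|d\|$ is nonincreasing while the forces agree. It therefore suffices to prove (13), and one may take $t_0=0$.

*Step 1: the $L^1$ error is nonincreasing.* Since $\int d\,d\theta=0$, one may define

$$
M(t)=\int_{t-1}^td^+\,d\theta=\int_{t-1}^td^-\,d\theta .
$$

By (8), $\dot d\le\dot Q$ where $d>0$, and $\dot d\ge\dot Q$ where $d<0$. Applying (5) to $d^+$ and to $d^-$ gives, almost everywhere,

$$
\dot M\le\dot Q\operatorname{meas}\{d>0\},\qquad \dot M\le-\dot Q\operatorname{meas}\{d<0\}.
$$

One of the two right-hand sides is nonpositive, so $\dot M\le0$.

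*Step 2: the range of $Q$ bounds the new error.* Taking extrema over $[0,1]$, set

$$
D_+=Q(1)-\min Q,\qquad D_-=\max Q-Q(1),\qquad D=D_++D_-.
$$

Almost every bristle in contact at time $1$ entered during $(0,1]$, with $P=Q$. By (6), it satisfies $\min Q\le P(1)\le\max Q$, that is, $-D_-\le d(1)\le D_+$. Thus $d^2\le D_+d^++D_-d^-$ at time $1$, and

$$
\|d(1)\|^2\le D\,M(1). \tag{14}
$$

If $D=0$, the proof is complete.

*Step 3: the range of $Q$ erases the old error.* Let $D>0$. Exchanging the two motions changes the sign of $Q$ but leaves $M$, $D$, and $\|d\|$ unchanged. Hence one may assume that $Q(s)=\max Q$ and $Q(t)=\min Q$ for some $0\le s<t\le1$.

A bristle that entered during $(s,t]$ has $P(t)\ge Q(t)$ by (6), so $d(t)\le0$. A bristle in contact at both times has $P(t)\ge\min\{P(s),Q(t)\}$, so

$$
d(t)\le\big(Q(t)-P(s)\big)^+=\big(d(s)-D\big)^+.
$$

Since $D(y-D)^+\le y^2/4$ for all real $y$, it follows that

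$$
D\,M(t)\le\int_{s-1}^sD\,\big(d(s)-D\big)^+d\theta\le\frac14\|d(s)\|^2. \tag{15}
$$

Combining (14), Step 1, and (15) yields

$$
\|d(1)\|^2\le D\,M(1)\le D\,M(t)\le\tfrac14\|d(s)\|^2\le\tfrac14\|d(0)\|^2. \qquad ∎
$$

For the front tires of [4], whose contact length is $0.11$ m, any initial discrepancy is thus reduced by a factor of at least $1024$ within $1.1$ m of travel. The theorem also excludes subharmonic or irregular long-term deformations under periodic forcing.

**Corollary III.1.** *Under Assumption II.1, let $f$ be feasible, and let $f$ and $g$ be $T$-periodic in time. Then exactly one $T$-periodic deformation produces $f$. Every deformation producing $f$ lies within $L^2$ distance $2\bar g\,2^{-\lfloor t\rfloor}$ of it at time $t$. If $f$ and $g$ do not depend on time, this deformation is stationary.*

*Proof.* The admissible deformations with force $f(0)$ form a nonempty closed subset of $L^2(0,1)$. By Theorem III.1, the period map acts on this set. By Theorem III.2, one of its iterates is a contraction, which gives the unique fixed point and the bound. For time-independent data, the maps for all periods commute and therefore share this fixed point. ∎

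For control purposes, the forces must be allowed to differ slightly.

**Lemma III.1.** *Consider two motions on $[t,t+1]$, with $f'$ feasible with margin $\varepsilon$ and $|f-f'|\le\Delta$. Then*

$$
\|d(t+1)\|\le\tfrac12\|d(t)\|+\tfrac32\sqrt{2H\Delta},\qquad 
H=\bar g+\operatorname{Lip}q+\frac{\operatorname{Lip}f'+B}{\kappa}.
$$

*Proof.* Let $u''(\cdot,t)$ be the convex combination of $u(\cdot,t)$ with $g(\cdot,t)$, or with $-g(\cdot,t)$, whose force is $f'(t)$. The difference $u''-u$ has constant sign, is bounded by $2\bar g$, and has integral at most $\Delta$ in modulus. Hence $\|u''-u\|^2\le2\bar g\Delta$ at time $t$.

Continue $u''$ with force $f'$ by Theorem III.1. Then (7) and (12) give $\|u''-u\|^2\le2H\Delta$ on $[t,t+1]$. Apply (13) to $u''$ and $u'$, and use the triangle inequality at both endpoints. ∎

### C. Optimality of the factor

Without sliding, the decaying modes correspond to the nonzero roots of $s-1+\mathrm e^{-s}=0$ [4]. The rightmost ones are approximately $-2.09\pm7.46\mathrm i$, which gives a factor of about $0.12$ per contact length. Although sliding dissipates energy, it can slow the convergence all the way to the rate in (13).

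**Theorem III.3.** *Let $g\equiv1$. For every integer $n\ge1$ and every $\chi\in(0,1)$, there are a time $T\ge n-\chi$ and two motions on $[0,T]$ with the same feasible force such that*

$$
\|d(T)\|\ge(1-\chi)\,2^{-n}\|d(0)\|>0.
$$

*Consequently, no estimate $\|d(t)\|\le K\varrho^t\|d(0)\|$ with $\varrho<1/2$ holds with $K$ and $\varrho$ independent of the force history. In particular, the constant in (13) cannot be lowered.*

*Proof.* At first, the tire is allowed to stand still while $q$ varies, so that no bristle enters or leaves. These stops are removed at the end.

*Step 1: a cycle that halves the error.* Fix $n$, and let $h>0$ be small. The terms $O(h)$ below are uniform in $\xi$ and may depend on $n$. Divide the patch into a front strip $[0,h]$, a middle part, and a rear strip $[1-h,1]$. For $\sigma=\pm1$ and $|b|\le1/32$, say that two deformations with equal force are of type $(\sigma,b)$ if:

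- $u'=\sigma/2$ on both strips, and $u'=3\sigma/4$ in the middle;
- $d=b+O(h)$ on the front strip, $d=-b+O(h)$ on the rear strip, and $d=0$ in the middle.

Starting from type $(1,b)$, perform the following operations, choosing $q$ so that the forces remain equal:

1. Roll a distance $1-2h$ with $q'$ constant.
2. At rest, lower both $q$ and $q'$ by $1/2$.
3. Roll a distance $h$ with $q'$ constant.
4. At rest, lower $q'$ by $3/4$.
5. At rest, raise both $q$ and $q'$ by $1/4$.

During operations 1–3, let $\tau\le1-h$ be the distance rolled, let $d_0(\xi)$ be the initial error, and normalize $Q(0)=0$. If all bristles adhere, (5) shows that equality of the forces amounts to

$$
\frac{dQ}{d\tau}=d_0(1-\tau)+Q .
$$

Since $\int|d_0|\,d\xi=O(h)$, the solution satisfies $Q=O(h)$. Thus $|u'|\le3/4$ and $|d|\le1/16$, which confirms adhesion.

After operation 3, the former front strip has become the rear strip. At this point, $u'=0$ on both strips and $u'=-1/2$ in the middle. The error is $b+O(h)$ on the rear strip and $O(h)$ elsewhere. Its mean over the two strips is $\bar d=b/2+O(h)$.

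In operation 4, lowering $q$ by $y\in[0,7/8]$ produces the force $\Phi(y)=\int_0^1\max\{u-y,-1\}\,d\xi$. Both strips adhere, so the slope of $\Phi$ is at most $-2h$. For $y=3/4+\bar d$, the whole middle part is saturated, and

$$
\Phi(3/4+\bar d)=-(1-2h)-\tfrac34\cdot2h.
$$

This is exactly the final force of the primed motion. Inverting $\Phi$ therefore gives a monotone Lipschitz path for $q$ that keeps the forces equal and ends at $y=3/4+\bar d$. The error is then zero in the middle, and has been shifted by $-\bar d$ on the strips.

Operation 5 causes no sliding and produces type $(-1,-b/2)$. For $\sigma=-1$, the mirrored cycle is used.

Start from type $(1,1/32)$ and perform $n$ cycles. The distance rolled is $n(1-h)$, and $\|d\|$ is multiplied by $2^{-n}+O(h)$. At all times, $|u'|\le3/4$ on a set of measure at least $2h$, so $|f|\le1-h/2$. Fix $h$ small enough that the two inequalities of the theorem hold strictly.

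*Step 2: removing the stops.* Let the tire keep rolling during each of the $3n$ stops, for a short time $\iota$, while $q$ and $q'$ follow the same paths as before. The bristles entering during these intervals have total measure $3n\iota$. Because (4) is rate independent for constant $g$, every other bristle undergoes the same deflections as before, and is ahead of its former position by at most $3n\iota$.

At corresponding instants, the forces and $\|d\|^2$ therefore change by $O(\iota)$. The new motions satisfy $f-f'=O(\iota)$, and $f'$ is feasible with margin $h/4$ for small $\iota$.

By Theorem III.1, there is a motion $(q'',u'')$ with force $f'$ and the same initial deformation as $u$. The total variations of $q$ and $q'$ do not depend on $\iota$. Since $|\dot f'|\le2|\dot q'|+B$, inequality (12) bounds the total variation of $q''$ independently of $\iota$ as well. Now (7) gives $\|u''-u\|^2=O(\iota)$. For small $\iota$, the pair $(u'',u')$ has the required properties, with $T=n(1-h)+3n\iota$.

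The last assertions of the theorem follow by letting $n\to\infty$. ∎

## IV. Observer design and output-feedback controller

This section addresses Problem II.2. Physical time and the axle indices are restored.

### A. Observer design

Set $l=l_1+l_2$. Eliminating $Y_2=-ma_y-Y_1$ from (1) and using (3b) gives three linear equations in which friction does not appear:

$$
\dot v_y=a_y-v_xr,\qquad 
I_z\dot r=-lY_1-ml_2a_y,\qquad 
\dot Y_1=w_1\big(v_y+l_1r-v_x\delta_1-\tfrac12\dot q_1\big).
$$

They lead to the Luenberger observer

$$
\begin{aligned}
\dot{\hat v}_y&=a_y-v_xr+L_1(r-\hat r),\\
\dot{\hat r}&=-(l\hat Y_1+ml_2a_y)/I_z+L_2(r-\hat r),\\
\dot{\hat Y}_1&=w_1\big(\hat v_y+l_1r-v_x\delta_1-\tfrac12\dot q_1\big)+L_3(r-\hat r),
\end{aligned} \tag{16}
$$

with $\hat Y_2=-ma_y-\hat Y_1$. A tilde denotes a true value minus its estimate.

**Proposition IV.1.** *For $\omega>0$, choose $L_1=-\omega^3I_z/(lw_1)$, $L_2=3\omega$, and $L_3=-3\omega^2I_z/l$. Along every solution of (1)–(3), the errors $\tilde v_y,\tilde r,\tilde Y_1,\tilde Y_2$ and their first derivatives are $O\big((1+t^2)\mathrm e^{-\omega t}\big)$.*

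*Proof.* The errors satisfy $\tilde Y_2=-\tilde Y_1$ and the autonomous system

$$
\dot{\tilde v}_y=-L_1\tilde r,\qquad 
\dot{\tilde r}=-L_2\tilde r-\frac{l}{I_z}\tilde Y_1,\qquad 
\dot{\tilde Y}_1=w_1\tilde v_y-L_3\tilde r.
$$

Its characteristic polynomial is $s^3+L_2s^2-(l/I_z)(L_3s+w_1L_1)=(s+\omega)^3$. ∎

**Remark IV.1.** Without $a_y$, no observer converges for all friction bounds and all trajectories. Indeed, for $g_i=6\xi(1-\xi)Y_i(t)/c_i$ with $Y_i>0$ and large enough slip angles, full sliding $u_i=g_i$ solves (3a). Take a steady turn of this kind, and set $\Omega^2=w_1l/(ml_2)$. For small $b$, add $b\sin\Omega t$ to $Y_1$, $(l_1/l_2)b\sin\Omega t$ to $Y_2$, and $(b\Omega/w_1)\cos\Omega t$ to $v_y$. This gives a solution for the correspondingly modified $g_i$, with the same $r$, $\dot q_1$, and steering angles.

### B. Output-feedback controller design

Given $x_{\rm ref}=[v_{y,\rm ref}\ r_{\rm ref}]^{\mathrm T}\in C^1$, define $Y_{\rm ref}=A_2^{-1}(\dot x_{\rm ref}-A_1x_{\rm ref})$.

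**Assumption IV.1.** The function $Y_{\rm ref}$ is Lipschitz, and a number $\varepsilon>0$ is known such that $|Y_{{\rm ref},i}(t)|\le c_i(G_i(t)-2\varepsilon)$ for all $t\ge0$ and $i=1,2$.

The margin may be arbitrarily small. Let $u_{{\rm ref},i}$ be any deformation producing $Y_{{\rm ref},i}$. It exists by Theorem III.1, and any two choices approach each other by Theorem III.2. It is used only in the analysis.

The controller retains the cascade of [4], with an outer loop for the motion and an inner loop for the forces. The outer loop uses small saturated corrections, in the spirit of [13]. Choose $\nu>0$ and $\eta>0$ with $\sqrt2\,\eta\|A_2^{-1}\|_2\le\varepsilon\min_ic_i$, and set

$$
\phi_2=\operatorname{sat}_\eta\big(\nu(r-r_{\rm ref})\big),\qquad 
\phi_1=\Big(1-\frac{|\phi_2|}{\eta}\Big)\operatorname{sat}_\eta\big(\nu(\hat v_y-v_{y,\rm ref})\big).
$$

The commanded force $Y_{\rm c}=Y_{\rm ref}-A_2^{-1}\phi$ then satisfies $|Y_{{\rm c},i}|\le c_i(G_i-\varepsilon)$. The inner loop is

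$$
\delta_1=\frac{\hat v_y+l_1r}{v_x}+k(t)(\hat Y_1-Y_{{\rm c},1}),\qquad 
\delta_2=\frac{\hat v_y-l_2r}{v_x}+k(t)(\hat Y_2-Y_{{\rm c},2}), \tag{17}
$$

with $k(t)=k_0\mathrm e^{\rho t}$. The use of an unbounded gain to obtain exact tracking with a bounded input is known from funnel control [14].

**Theorem IV.1.** *Let Assumptions II.1 and IV.1 hold, let the observer gains be as in Proposition IV.1, and suppose that*

$$
0\le\rho<\min\{\omega,\ \nu/4,\ \upsilon_1\ln4,\ \upsilon_2\ln4\}.
$$

*There are constants $k_*\ge0$ and $K$, with $k_*=0$ if $\rho>0$, for which the following holds. For every $k_0>k_*$ and every initial condition with admissible deformations, the closed loop (1)–(3), (16), (17) has a unique global solution, and*

$$
\limsup_{t\to\infty}\,k(t)\Big(\|x-x_{\rm ref}\|_2+\|Y-Y_{\rm ref}\|_2+\sum_{i=1}^2\|u_i-u_{{\rm ref},i}\|^2\Big)\le K,\qquad 
\limsup_{t\to\infty}\|\alpha\|_2\le K. \tag{18}
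$$

*The constants depend on $g_1,g_2$ only through $\bar g$, $\Gamma$, and $\varepsilon$. In particular, all tracking errors vanish exponentially if $\rho>0$. The steering angles are bounded whenever $x_{\rm ref}$ is bounded.*

*Proof.* The constants $K_j$ below are independent of $k_0$ and of the initial condition. "Eventually" means after a time that may depend on both.

*Step 1: well-posedness.* Put $e=x-x_{\rm ref}$ and $E=Y-Y_{\rm c}$. Then

$$
\dot e=A_1e-\phi+A_2E,\qquad 
\alpha_i=-kE_i+n_i,\qquad n_i=\tilde v_y/v_x+k\tilde Y_i. \tag{19}
$$

The observer errors are fixed functions of time, and $n_i\to0$ because $\rho<\omega$. By Proposition II.1, the remaining unknowns $(x,S_1,S_2)$, with $\dot S_i=2v_x\alpha_i$, solve a causal functional differential equation. Its right-hand side is globally Lipschitz in the supremum norm on each bounded interval. Picard iteration gives a unique global solution.

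*Step 2: the command has a bounded rate.* Friction bounds $Y$ and $Y_{\rm ref}$, and $\dot e=A_1e+A_2(Y-Y_{\rm ref})$. Hence $\dot e_2$ and $\dot\phi_2$ are bounded. Where $|\phi_2|<\eta$, one has $|e_2|<\eta/\nu$, so $\dot e_1$ is bounded too. Elsewhere $\phi_1=0$. Since $\dot{\tilde v}_y\to0$, eventually $\|\dot Y_{\rm c}\|_2\le K_1$ almost everywhere.

*Step 3: force tracking.* Define

$$
\beta_i=\frac{2c_i\kappa v_x}{1+\gamma_i\kappa}<w_iv_x .
$$

At almost every time at which $\alpha_i\ge0$ and $Y_i\le c_i(G_i-\varepsilon)$,

$$
\dot Y_i\ge\beta_i\alpha_i-c_i\upsilon_iB. \tag{20}
$$

Indeed, if $\dot q_i\ge0$, then (10) gives $\dot Y_i\ge c_i(\kappa\dot q_i-\upsilon_iB)$, and substituting (3b) yields (20). If $\dot q_i<0$, then (3b) directly gives $\dot Y_i>w_iv_x\alpha_i\ge\beta_i\alpha_i$.

Eventually $|n_i|\le1$ and $k\beta_i\ge2\rho$. Let $W=k|E_i|$. If $W>1$ and $E_i<0$, then $\alpha_i\ge W-1>0$ and $Y_i<Y_{{\rm c},i}$, so (20) applies. The case $E_i>0$ is symmetric. With $K_2=K_1+B\max_ic_i\upsilon_i$, it follows that, wherever $W>1$,

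$$
\dot W\le\rho W-k\big(\beta_i(W-1)-K_2\big)\le-k\big(\tfrac12\beta_iW-\beta_i-K_2\big).
$$

Thus eventually $W\le3+2K_2/\beta_i$. This bounds $k\|E\|_2$ and, by (19), the slip angles.

*Step 4: motion tracking.* Consider a scalar equation $\dot y=-\vartheta(t)\operatorname{sat}_\eta(\nu y)+\zeta(t)$, where eventually $\vartheta\ge1/2$ and $|\zeta|\le Z/k\le\eta/4$ for a constant $Z$. While $|y|\ge\eta/\nu$, the modulus $|y|$ decreases at rate at least $\eta/4$. The saturation is therefore eventually inactive, and then

$$
\frac{d}{dt}(k|y|)\le(\rho-\nu/2)\,k|y|+Z.
$$

Hence $\limsup k|y|\le4Z/\nu$.

Apply this first to $y=e_2$, with $\vartheta=1$ and $\zeta=(A_2E)_2$. It gives $|\phi_2|\le K_3/k\le\eta/2$ eventually. Apply it next to $y=e_1-\tilde v_y$, with

$$
\vartheta=1-|\phi_2|/\eta,\qquad \zeta=-v_xe_2+(A_2E)_1-\dot{\tilde v}_y.
$$

Both applications require only that $k(t)$ eventually exceed a fixed constant. This is automatic for $\rho>0$, and it defines $k_*$ for $\rho=0$. Since $Y-Y_{\rm ref}=E-A_2^{-1}\phi$, the bounds on $x$ and $Y$ in (18) follow.

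*Step 5: distributed states.* By Step 3 and Proposition II.1, restarted at a late time, eventually $|\dot q_i|\le K_4$. Write $d_i=u_i-u_{{\rm ref},i}$. Lemma III.1 then gives, for all large $t$,

$$
\|d_i(t+1/\upsilon_i)\|\le\tfrac12\|d_i(t)\|+K_5\,k(t)^{-1/2}.
$$

Thus $k^{1/2}\|d_i\|$ satisfies an affine recursive inequality with factor $\tfrac12\mathrm e^{\rho/(2\upsilon_i)}<1$. Its upper limit is bounded by a constant independent of $k_0$ and of the initial condition, which completes (18). The assertion on the steering angles follows from (2). ∎

The case $\rho>0$ is an idealization, because a growing gain amplifies measurement noise. For $\rho=0$, the motion and force errors are ultimately $O(1/k_0)$, and the ultimate bound on the slip angles does not increase with $k_0$.

## V. Conclusions

This paper studied the dynamics that remains in a Coulomb brush tire when its lateral force is prescribed. For any bounded friction bound that is Lipschitz along the bristle paths, deformation errors at least halve in $L^2$ over each contact length, and no better uniform rate exists. The stability of the zero dynamics found in [4] for full adhesion therefore persists under sliding, up to the friction limit. Combined with a third-order observer, this property yields global tracking of the motion, the forces, and the tread deformation, for references with a known friction margin.

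The results are analytical and have not been tested by simulation or experiment. The bounds on the slip angles grow as the margin shrinks, so actuator limits and the small-angle kinematics will restrict their practical use very close to saturation. The proof of the halving law relies on the ordering of scalar deflections and on the monotonicity of friction. Whether a uniform rate survives under combined slip, or when static friction exceeds sliding friction, remains open.
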